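\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{D_{\text{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{DDPM in reverse KL: an on-policy convergence guarantee for general data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The general convergence theory of diffusion models bounds the forward
Kullback-Leibler divergence, which does not control how implausible a generated
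sample can be. Bounds in the reverse direction have relied on log-Sobolev
inequalities, on uniformly accurate scores or on a number of steps polynomial
in the final signal-to-noise ratio. We prove that the unmodified DDPM sampler
converges in reverse divergence at the rate $\tilde{O}(d^2/N^2)$, in dimension
$d$ and with $N$ steps, for all data with a finite second moment. The learned
denoiser enters only through its mean squared error along the sampler's own
trajectories. We also show that this error cannot be replaced by the usual
training error, nor the divergence by any R\'enyi divergence of higher order.
\end{abstract}

\begin{keyword}
diffusion models \sep DDPM \sep reverse Kullback-Leibler \sep on-policy error
\sep stochastic localisation
\end{keyword}

\end{frontmatter}

\section{Introduction}

In \cite{ho}, building on \cite{sohl}, Ho, Jain and Abbeel proposed to generate
samples by repeated denoising. Their denoising diffusion probabilistic model
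(DDPM) is closely related to score-based generative modelling \cite{song} and
to stochastic localisation \cite{eldan} (see \cite{montanari} for the
correspondence), and its convergence is by now a central topic in the theory of
generative models.

We study their original sampler, with the smaller of its two proposed noise
variances. Let $p$ be the data distribution, smoothed by a small Gaussian
noise, and let $q$ be the distribution of the output. A bound on the
\emph{forward} divergence, $\KL(p\|q)$, still allows a small fraction of the
outputs to be arbitrarily implausible. The \emph{reverse} divergence,
$\KL(q\|p)$, charges each output according to how implausible it is. It is
therefore sensitive to the hallucinated samples that diffusion models place
between modes \cite{aithal}. It is also the direction optimised when diffusions
are trained to sample from unnormalised densities \cite{zhangchen,vargas}.

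In the forward direction, a finite second moment is all that is needed of the
data. Following the total variation bounds of \cite{chen23,llt23}, this was
shown in \cite{cll}. Benton et al.\ \cite{benton} obtained a discretisation
error of $\tilde{O}(d/N)$ for $N$ steps in dimension $d$. Li and Yan
\cite{liyan} obtained that rate in total variation, and Jain and Zhang
\cite{jain} reached $\tilde{O}(d^2/N^2)$ in forward divergence. These rates
depend on the final noise level only through its logarithm. More elaborate
samplers improve the dependence on accuracy further \cite{ccdr}.

In the reverse direction, much more has been assumed. Yang and Wibisono
\cite{yang} prove a bound of first order in the step size. They require smooth
data satisfying a log-Sobolev inequality, which excludes well-separated modes,
and a Lipschitz score estimate with sub-Gaussian error. Lee, Lu and Tan bound
the reverse $\chi^2$-divergence for uniformly accurate scores, first under a
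log-Sobolev inequality \cite{llt22} and then for bounded data \cite{llt23},
where the number of steps is polynomial in the radius and in the inverse noise
level. R\'enyi divergences for DDPM are also studied in \cite{liu}.

In continuous time there is no difficulty. Girsanov's theorem bounds the reverse
divergence by the squared score error along the sampler's own trajectories,
which we call the \emph{on-policy} error. Khelifa et al.\ \cite{khelifa} use
pathwise errors of this kind to analyse model collapse, and leave the inclusion
of discretisation to future work. The obstacle is that the discretisation error
must then also be averaged over the sampler's trajectories. A small mean squared
error allows the sampler to visit states that the data essentially never
produces, and at those states the discretisation error can be enormous. This
raises the question of whether the general forward theory has a counterpart in
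the reverse direction.

We show that it does. For all data with a finite second moment and every
measurable denoiser, once $N$ exceeds $d$ by logarithmic factors, the reverse
divergence of the output is at most a universal multiple of the on-policy error
plus $\tilde{O}(d^2/N^2)$ and a negligible initialisation term
(Theorem~\ref{T:output}). This matches the forward rate of \cite{jain}. To our
knowledge, no reverse bound for DDPM with logarithmic dependence on the noise
level has been published in this generality.

The on-policy error is the right quantity to use. It is equivalent, up to
constants and the discretisation and initialisation terms, to the reverse
divergence of the whole trajectory (Theorem~\ref{T:path}). By contrast, the
usual training error can be exponentially small while the reverse divergence is
exponentially large. Moreover, reverse R\'enyi divergences of order above one
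require polynomially many steps even with an exact denoiser
(Theorem~\ref{T:limits}), so our bounds cannot be obtained through them.

The proof has two main parts. One compares the true process with a damped
sampler, built from the unnormalised geometric mean of the likelihoods under the
posterior, which Brand \cite{brand} uses to characterise Bayes estimation under
reverse Kullback-Leibler loss. The other shows that DDPM recovers from arbitrary
states. Its exact drift expands volume, so entropy accumulates along the
trajectory, and the limited room for entropy bounds the total posterior variance
that the sampler can encounter.

\section{Definitions}

Throughout, $c$ and $C$ denote positive universal constants, whose values may
change between occurrences.

\subsection{Divergences}

For a probability measure $\nu$ and a measure $\nu'$ of total mass at most $1$,
let
\[
\KL(\nu\|\nu')\defeq\int\log\frac{\text{d}\nu}{\text{d}\nu'}\,\text{d}\nu,
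\qquad
D_{\text{H}}^2(\nu,\nu')\defeq\int\big(\sqrt{\text{d}\nu}-\sqrt{\text{d}\nu'}\big)^2.
\]
The divergence $\KL$ remains nonnegative in this setting, and satisfies the
chain rule and the data processing inequality. We use three standard
consequences of Jensen's inequality. For $f$ nonnegative or $\nu$-integrable,
and for a probability measure $\nu''\gg\nu'$,
\begin{align}
\int f\,\text{d}\nu&\le\KL(\nu\|\nu')+\log\int e^f\text{d}\nu',\label{Eq:gibbs}\\
\KL(\nu\|\nu'')&\le2\KL(\nu\|\nu')
+\log\int\Big(\frac{\text{d}\nu'}{\text{d}\nu''}\Big)^2\text{d}\nu'',\label{Eq:triangle}\\
D_{\text{H}}^2(\nu,\nu')&\le\KL(\nu\|\nu').\label{Eq:hellinger}
\end{align}

For a random vector $S$ with density $f$, we write $H(S)=-\E\log f(S)$ for its
entropy and $I(S)=\E|\nabla\log f(S)|^2$ for its Fisher information.

\subsection{Denoising}

Let $X$ have distribution $\mu$ on $\setR^d$, with $M\defeq\E|X|^2<\infty$.
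Nothing else is assumed of $\mu$. Let $W$ be an independent standard Brownian
motion, and let
\[
Y(t)\defeq tX+W(t).
\]
Thus $Y(t)/t$ is the data with added noise of variance $1/t$, and $t$ is the
signal-to-noise ratio. Given the path up to time $t$, the posterior of $X$
depends only on $y=Y(t)$, and equals
\[
\pi_{t,y}(\text{d}x)\propto e^{\langle x,y\rangle-t|x|^2/2}\mu(\text{d}x).
\]
Its mean, $m(t,y)$, is the \emph{exact denoiser}. Its covariance is
$\Sigma(t,y)$. For $t>0$ both are smooth, $m$ is a gradient in $y$, and
$\nabla_ym=\Sigma$.

We use a geometric time grid. Given $t_1>0$, $0<\kappa\le1/4$ and $N\ge1$, let
\[
t_0=0,\qquad t_k=t_1(1+\kappa)^{k-1}\quad(k\ge1),\qquad h_k=t_{k+1}-t_k,
\]
so that $h_k=\kappa t_k$ for $k\ge1$. We abbreviate $m_k(y)=m(t_k,y)$ and
\[
T\defeq t_N,\qquad\ell\defeq\log(1/\kappa)\ge1,\qquad
\Lambda\defeq1+\kappa N\le2+2\log(T/t_1).
\]

We denote by $P$ the law of the Markov chain $Y_k=Y(t_k)$, $0\le k\le N$, by
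$p_k$ its marginals and by $P_k(y,\cdot)$ its transition kernels. The kernel
$P_k(y,\cdot)$ is the mixture of $\mathcal{N}(y+h_kx,h_k\Id)$ over
$x\sim\pi_{t_k,y}$. When $k$ and $y$ are understood, $\E_\pi$ denotes expectation
over this posterior. At $k=0$ the only state is $y=0$, and the posterior is
$\mu$.

\subsection{The DDPM sampler}

\begin{defi}[DDPM]
Let $\hat{m}_1,\ldots,\hat{m}_{N-1}:\setR^d\to\setR^d$ be measurable, and let
$\hat{m}_0=0$. The \emph{DDPM sampler} is the chain
\[
Y_0=0,\qquad Y_{k+1}=Y_k+h_k\hat{m}_k(Y_k)+\sqrt{h_k}\,\xi_k,
\]
where the $\xi_k$ are independent standard Gaussian vectors. Its output is
$Y_N/T$. We denote its law by $Q$, its marginals by $q_k$ and its kernels by
$Q_k$.
\end{defi}

In the variables $Y_k/\sqrt{t_k(1+t_k)}$, with $\bar\alpha=t_k/(1+t_k)$, this is
the sampler of \cite{ho} with the variance $\tilde\beta$, started from
$\mathcal{N}(0,(1-\bar\alpha)\Id)$. Rescaling does not affect any of our
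divergences.

\begin{defi}[On-policy error]
Let $\eps_k(y)\defeq\sqrt{h_k}\,(\hat{m}_k(y)-m_k(y))$. The \emph{on-policy
error} is
\[
\eps^2\defeq\sum_{k=1}^{N-1}\E_Q|\eps_k(Y_k)|^2.
\]
The same sum with $\E_P$ in place of $\E_Q$ is the \emph{training error}.
\end{defi}

The training error is the excess denoising loss, weighted as in the variational
bound, and is the type of error that appears in the forward theory. Below, a
function with index $k$ is evaluated at $Y_k$ unless another argument is
indicated.

\section{The damped sampler}

Let $K_k(y,\cdot)=\mathcal{N}(y+h_km_k(y),h_k\Id)$ be a DDPM step with the exact
denoiser, and let
\[
v_k(y)\defeq h_k\tr\Sigma(t_k,y).
\]

Whereas $P_k$ is the posterior arithmetic mean of the Gaussian likelihoods,
$K_k$ is their normalised geometric mean. In the terminology of \cite{brand}, it
is the RKL reference distribution (see also \cite{yanagimoto}). We need the
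geometric mean before normalisation.

\begin{lemma}\label{L:geo}
For every $k\ge0$ and every state $y$, we have
$e^{-v_k(y)/2}K_k(y,\cdot)\le P_k(y,\cdot)$.
\end{lemma}

\begin{proof}
Write the next state as $y+h_km_k(y)+\sqrt{h_k}\,z$, so that $z$ is standard
Gaussian under $K_k$. Let $u=\sqrt{h_k}\,(X-m_k(y))$, so that $\E_\pi u=0$ and
$\E_\pi|u|^2=v_k$. By Jensen's inequality,
\begin{equation}\label{Eq:Z}
Z(z)\defeq\frac{\text{d}P_k}{\text{d}K_k}
=\E_\pi e^{\langle u,z\rangle-|u|^2/2}
\ge e^{\E_\pi(\langle u,z\rangle-|u|^2/2)}=e^{-v_k/2}.
\end{equation}
\end{proof}

We retain the notation $z$, $u$ and $Z$. To measure how atypical a state is,
define for $k\ge1$
\[
a(x)\defeq\frac{|y-t_kx|^2}{t_k},\qquad
G_k(y)\defeq\log\E_\pi e^{a(X)/4},\qquad
s_k(y)\defeq\sqrt{h_k}\,\Big(m_k(y)-\frac{y}{t_k}\Big).
\]
Under $P$, the variable $a(X)$ is $\chi^2$-distributed with $d$ degrees of
freedom, so $\E_Pe^{G_k}=2^{d/2}$.

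\begin{lemma}\label{L:G}
For $k\ge1$ and every $y$, we have $0\le G_k\le\frac14\int a\,\text{d}\mu$ and
\begin{align}
v_k+|s_k|^2=\kappa\,\E_\pi a&\le4\kappa G_k,\label{Eq:vG}\\
\E_\pi e^{|u|^2/(8\kappa)}&\le e^{2G_k},\label{Eq:subg}\\
\log\int e^{G_{k+1}}\text{d}P_k(y,\cdot)&\le\kappa d/4+(1-\kappa/3)G_k.\label{Eq:Pdrift}
\end{align}
\end{lemma}

\begin{proof}
The posterior is proportional to $e^{-a/2}\mu$. Two applications of Jensen's
inequality give
\[
1\le e^{G_k}=\frac{\int e^{-a/4}\text{d}\mu}{\int e^{-a/2}\text{d}\mu}
\le\frac{1}{\int e^{-a/4}\text{d}\mu}\le e^{\frac14\int a\,\text{d}\mu}.
\]
We have $\kappa a(X)=|u+s_k|^2$ and $\E_\pi a\le4G_k$, which gives
\eqref{Eq:vG}. It follows that
$|u|^2\le2\kappa a+2|s_k|^2\le8\kappa(a/4+G_k)$, which gives \eqref{Eq:subg}.

By the tower property, the integral in \eqref{Eq:Pdrift} equals
\[
\E_\pi\E_\xi\exp\frac{|y-t_kX+\sqrt{h_k}\,\xi|^2}{4t_{k+1}}
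=\Big(\frac{2+2\kappa}{2+\kappa}\Big)^{d/2}\E_\pi e^{a/(4+2\kappa)},
\]
where $\xi$ is standard Gaussian. The first factor is at most $e^{\kappa d/4}$.
The second is at most $e^{G_k/(1+\kappa/2)}\le e^{(1-\kappa/3)G_k}$.
\end{proof}

In particular, $G_k$, $v_k$ and $|m_k|^2$ grow at most quadratically in $y$. By
induction, if $\eps<\infty$ then every $Y_k$ is square integrable under $Q$, and
these three quantities have finite expectations.

Let $L\defeq Ad\ell$, where $A\ge16$ is a universal constant that will be fixed
in Lemma~\ref{L:Delta}.

\begin{defi}[Damped sampler]
A state $y$ is \emph{regular} at step $k$ if $k\ge1$ and $G_k(y)\le L$. The
\emph{damped sampler} is the measure $\tilde{Q}$ on trajectories, of total mass
at most $1$, with kernels
\[
\tilde{Q}_k(y,\cdot)\defeq
\begin{cases}
K_k(y,\cdot)&\text{if $y$ is regular at step $k$,}\\
e^{-v_k(y)/2}K_k(y,\cdot)&\text{otherwise.}
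\end{cases}
\]
We write $R_k=\text{d}\tilde{Q}_k/\text{d}P_k$ and
$R=R_0\cdots R_{N-1}=\text{d}\tilde{Q}/\text{d}P$.
\end{defi}

The damped sampler is used only in the analysis, and does not depend on the
learned denoiser. By Lemma~\ref{L:geo}, $R_k\le1$ at irregular states. By the
chain rule, and because $|\eps_0|^2+v_0=t_1M$,
\begin{equation}\label{Eq:Delta}
2\KL(Q\|\tilde{Q})=\eps^2+t_1M+\sum_{k=1}^{N-1}\E_Q\big[v_k\ind\{G_k>L\}\big].
\end{equation}

\section{Convergence of trajectories}

We first bound the reverse divergence of the whole trajectory. The output alone,
for which the rate is faster, is treated in the next section.

\begin{thm}\label{T:path}
If $\kappa d\ell\le c$, then for every $\mu$ and every measurable denoiser,
\[
\eps^2/C-\kappa^2\Lambda\;\le\;\KL(Q\|P)\;\le\;C\big(\eps^2+t_1M+\kappa d\Lambda\big).
\]
\end{thm}

We take $c$ small enough that $\kappa L\le10^{-5}$, and assume this in the
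present section and the next. By \eqref{Eq:triangle}, the upper bound requires
$\tilde{Q}$ to be close to $P$ and $Q$ to be close to $\tilde{Q}$. We start with
the former. The proof is an exponential form of the telescoping of posterior
variances used in \cite{benton}.

\begin{lemma}\label{L:moments}
If $\lambda\ge1$ and $72\lambda^2\kappa L\le1$, then
$\E_PR^\lambda\le\exp(36\lambda^2\kappa d\Lambda)$.
\end{lemma}

\begin{proof}
Let $\rho=3\lambda$, $\beta=2\rho^2$ and $\gamma=4\beta\kappa$. By assumption,
$\gamma\le1/L\le1/3$. By \eqref{Eq:vG}, $\rho v_k\le\beta v_k\le1$ at regular
states.

Fix $k\ge1$, and write $\E_k$ for expectation under $P$ given $Y_0,\ldots,Y_k$.
Let $b_k=h_k\E_k|m_{k+1}-m_k|^2$. By the law of total variance,
$\E_kv_{k+1}=(1+\kappa)(v_k-b_k)$. Concavity of the logarithm then gives
\begin{equation}\label{Eq:vstep}
\log(1+\beta\E_kv_{k+1})\le\log(1+\beta v_k)+\beta\kappa v_k-\frac{\beta b_k}{1+\beta v_k}.
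\end{equation}

We claim that
\begin{equation}\label{Eq:Rstep}
\log\E_kR_k^\rho\le\frac{\beta b_k}{1+\beta v_k}.
\end{equation}
At irregular states this holds because $R_k\le1$. At regular states, $R_k=1/Z$,
and $Z\ge e^{-1/(2\rho)}$ by \eqref{Eq:Z}. For $x\ge e^{-1/(2\rho)}$,
\[
x^{1-\rho}-1+(\rho-1)(x-1)\le2\rho^2(x\log x-x+1),
\]
because both sides vanish to first order at $x=1$, and their second derivatives
satisfy $\rho(\rho-1)x^{-\rho-1}\le2\rho^2/x$. Substituting $x=Z$ and
integrating against $K_k$, we get
\[
\E_kR_k^\rho\le1+2\rho^2\KL(P_k\|K_k).
\]
The Gaussian log-Sobolev inequality \cite{gross} states that
$\KL(P_k\|K_k)\le\frac12\E_k|\nabla\log Z|^2$. Here
$\nabla\log Z=\sqrt{h_k}\,(m_{k+1}-m_k)$, so
$\E_kR_k^\rho\le1+\beta b_k/2$. As $\beta v_k\le1$, this proves
\eqref{Eq:Rstep}.

Now let
\[
\Xi_k=(R_0\cdots R_{k-1})^\lambda(1+\beta v_k)^{1/3}e^{\gamma G_k}.
\]
Apply H\"older's inequality with weights $1/3$, $1/3$ and $\gamma$, whose sum is
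at most $1$, and then \eqref{Eq:Rstep}, \eqref{Eq:vstep} and \eqref{Eq:Pdrift}.
The terms in $b_k$ cancel, leaving
\[
\E_k\Xi_{k+1}\le\Xi_k\exp\Big(\frac{\beta\kappa v_k}{3}
-\frac{\gamma\kappa G_k}{3}+\frac{\gamma\kappa d}{4}\Big)
\le\Xi_ke^{\beta\kappa^2d},
\]
where the last step uses $\beta v_k\le\gamma G_k$. Because $R_0\le1$ and
$\E_Pv_1\le\kappa d$, we also have
$\E_P\Xi_1\le(1+\beta\kappa d)^{1/3}2^{\gamma d/2}\le e^{2\beta\kappa d}$.
Hence $\E_PR^\lambda\le\E_P\Xi_N\le e^{2\beta\kappa d\Lambda}$.
\end{proof}

It remains to bound the last sum in \eqref{Eq:Delta}. We will compare the cost
of reaching an irregular state with the cost of leaving it. Partition
$\{1,\ldots,N-1\}$ into consecutive \emph{blocks} of
$n\defeq\lceil1/\kappa\rceil$ steps, the last possibly shorter. Let $\tau_i$ be
the first step in block $i$ at which $G_k>L$, or $\infty$ if there is none.

\begin{lemma}\label{L:entry}
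Let $\nu$ be either $\tilde{Q}$ or $P$, and let
$\Omega=\KL(Q\|\nu)+\kappa^2\Lambda$. Then
\[
\sum_i\E_Q\big[G_{\tau_i}\ind\{\tau_i<\infty\}\big]\le24\,\Omega
\quad\text{and}\quad
\kappa\sum_{k=1}^{N-1}\E_Q\big[G_k\ind\{G_k>L\}\big]\le16\,\Omega.
\]
\end{lemma}

\begin{proof}
Assume $\Omega<\infty$, and let $\nu_k$ be the kernels of $\nu$. We first show
that for $k\ge1$,
\begin{equation}\label{Eq:drift}
2\log\int e^{G_{k+1}/2}\text{d}\nu_k(y,\cdot)\le\kappa d/3+(1-\kappa/4)G_k(y).
\end{equation}
When $\nu_k\le P_k$, this follows from \eqref{Eq:Pdrift} and Jensen's
inequality. The remaining case is that of $\nu_k=K_k$ at a regular state.

In this case, let $\sigma^2=16\kappa(1+G_k)\le1$. By \eqref{Eq:subg} and
Jensen's inequality,
\begin{equation}\label{Eq:sigma}
\E_\pi e^{|u|^2/\sigma^2}\le e.
\end{equation}
Since $x\le2e^{x/2-1}$, this implies $\E_\pi|u|^2e^{|u|^2/2}\le2\sigma^2$. Let
$u'$ be an independent copy of $u$. Using $\E\langle u,u'\rangle=0$ and
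$e^x-1-x\le x^2e^{|x|}/2$,
\[
\int(Z-1)^2\text{d}K_k=\E e^{\langle u,u'\rangle}-1
\le\tfrac12\big(\E_\pi|u|^2e^{|u|^2/2}\big)^2\le2\sigma^4.
\]
By \eqref{Eq:Z}, $Z\ge1/2$. Recalling that $\kappa L\le10^{-5}$, we get
\[
\int R_k^2\,\text{d}P_k=1+\int\frac{(Z-1)^2}{Z}\text{d}K_k
\le1+4\sigma^4\le e^{\kappa(1+G_k)/12}.
\]
The Cauchy-Schwarz inequality and \eqref{Eq:Pdrift} now give \eqref{Eq:drift}.

Define $\psi(g)=\log(1+e^{g/2-L/4})$. This function is positive, increasing and
convex. It satisfies $\psi(g)\ge g/4$ for $g\ge L$, and
$\psi(4d/3)\le e^{-L/8}\le\kappa^2$. Let $\Psi_k=\psi(G_k)$ and
$\Delta_k=\KL(Q_k(Y_k,\cdot)\|\nu_k(Y_k,\cdot))$. By \eqref{Eq:gibbs},
\eqref{Eq:drift} and convexity,
\begin{equation}\label{Eq:Psi}
\E_Q[\Psi_{k+1}|Y_k]
\le\Delta_k+\psi\Big(\frac{\kappa}{4}\cdot\frac{4d}{3}+\Big(1-\frac{\kappa}{4}\Big)G_k\Big)
\le\Big(1-\frac{\kappa}{4}\Big)\Psi_k+\Delta_k+\kappa^3.
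\end{equation}
Similarly, because $\nu_0\le P_0$, we have
$\E_Q\Psi_1\le\Delta_0+e^{-L/4}2^{d/4}\le\Delta_0+\kappa^2$.

Put $\omega_0=\Delta_0+\kappa^2$ and $\omega_k=\E_Q\Delta_k+\kappa^3$ for
$1\le k<N$. Then $\sum_k\omega_k\le\Omega$ and
\[
\E_Q\Psi_j\le\sum_{k<j}(1-\kappa/4)^{j-1-k}\omega_k.
\]
Summing over all $j$ gives $\kappa\sum_j\E_Q\Psi_j\le4\Omega$, and hence the
second claim.

Summing only over the first steps $j_i$ of the blocks gives
$\sum_i\E_Q\Psi_{j_i}\le\Omega/(1-e^{-1/4})\le5\Omega$. By \eqref{Eq:Psi} and
optional stopping within block $i$,
\[
\E_Q\big[\Psi_{\tau_i}\ind\{\tau_i<\infty\}\big]
\le\E_Q\Psi_{j_i}+\sum_{k\text{ in block }i}\omega_k.
\]
These bounds sum to at most $6\Omega$, and $G_{\tau_i}\le4\Psi_{\tau_i}$.
\end{proof}

The direct estimate $v_k\le4\kappa G_k$ would allow the rest of a block to cost
a constant multiple of $G_{\tau_i}$, and such costs could compound from block to
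block. We need an arbitrarily small multiple instead. The tool for this is a
version of the regularisation estimate for the heat flow, known from the theory
of gradient flows \cite{ags}. We prove it directly, comparing entropies in the
manner of \cite{pw}.

\begin{lemma}\label{L:fisher}
Let $S$ and $S'$ be square integrable random vectors, with $H(S')$ finite. Let
$\xi$ be a standard Gaussian vector independent of $(S,S')$. Then for $h>0$,
\[
hI(S+\sqrt{h}\,\xi)\le12\big(H(S+\sqrt{h}\,\xi)-H(S')\big)+\frac{60}{h}\E|S-S'|^2.
\]
\end{lemma}

\begin{proof}
By scaling, assume $h=1$. For $0<r\le1$, let $f_r$, $H_r$ and $I_r$ be the
density, entropy and Fisher information of $S+\sqrt{r}\,\xi$. It is classical
that $I_r$ is nonincreasing and that $H_r'=I_r/2$ (de Bruijn's identity; see
\cite{cover}). Let $w^2=\E|S-S'|^2$.

The Hessian of $-\log f_r$ is $\Id/r$ minus a positive semidefinite matrix.
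Adding independent noise does not decrease entropy, and entropy is at most
cross-entropy. Expanding $-\log f_r$ around $S+\sqrt{r}\,\xi$, we therefore get
\[
H(S')\le-\E\log f_r(S'+\sqrt{r}\,\xi)
\le H_r+w\sqrt{I_r}+\frac{w^2}{2r}
\le H_r+\frac{rI_r}{8}+\frac{5w^2}{2r}.
\]
Multiplying by $2r$ gives
\[
2rH(S')\le(r^2H_r)'-\frac{r^2I_r}{4}+5w^2.
\]
Because $\frac d2\log(2\pi er)\le H_r\le H_1$, we have $r^2H_r\to0$ as $r\to0$.
Integrating over $(0,1)$ and using $I_r\ge I_1$ yields
$H(S')\le H_1-I_1/12+5w^2$.
\end{proof}

\begin{lemma}[Recovery]\label{L:recovery}
For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$,
with the following property. Let $1\le j\le j'<\min(j+n,N)$, and run the DDPM
sampler from an arbitrary state $Y_j=y$. Then
\[
\sum_{k=j}^{j'}\E v_k\le(8\kappa+\eta)G_j(y)
+C_\eta\Big(d\ell+\sum_{k=j}^{j'}\E|\eps_k|^2\Big).
\]
\end{lemma}

\begin{proof}
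Denote the left-hand side by $V$ and the sum on the right by $\eps_*^2$. We may
assume that $\eps_*<\infty$, so that $V<\infty$. By \eqref{Eq:vG}, we may also
assume that $j'>j$. Let
\[
\Gamma=G_j(y)+(V+\eps_*^2)/2+d,\qquad F=d\ell+\eps_*^2.
\]

By Lemma~\ref{L:geo}, $\KL(Q_k\|P_k)\le(|\eps_k|^2+v_k)/2$ at every state. Thus
\eqref{Eq:gibbs} and \eqref{Eq:Pdrift} give
$\E G_{k+1}\le\E G_k+\E(|\eps_k|^2+v_k)/2+\kappa d/4$. As $n\kappa\le2$, we
conclude that for $j\le k\le j'$,
\begin{equation}\label{Eq:sbound}
\E|s_k|^2\le4\kappa\,\E G_k\le4\kappa\Gamma.
\end{equation}

Next, we bound the posterior variance by the Fisher information of the sampler.
For $j<k\le j'$, let $f_k$ be the density of $Y_k$ and let
$J_k=h_{k-1}I(Y_k)$. Because $\nabla_ym=\Sigma$, we have
$\sqrt{h_k}\operatorname{div}s_k=v_k-\kappa d$. Gaussian integration by parts in
$\xi_{k-1}$, justified by the growth bounds following Lemma~\ref{L:G}, gives
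\begin{equation}\label{Eq:stein}
\E v_k-\kappa d=-\sqrt{h_k}\,\E\langle s_k,\nabla\log f_k\rangle
\le\sqrt{8\kappa\Gamma J_k},
\end{equation}
where we used \eqref{Eq:sbound} and $h_k\le2h_{k-1}$.

The sum of the $J_k$ is controlled by a telescoping sum of entropies. The map
$x\mapsto x+h_km_k(x)$ is the gradient of a smooth, strongly convex function,
with Jacobian $\Id+h_k\Sigma\succeq\Id$. It is therefore a diffeomorphism that
does not decrease entropy. For $j<k<j'$, apply Lemma~\ref{L:fisher} with
$S'=Y_k+h_km_k(Y_k)$ and $S=Y_k+h_k\hat{m}_k(Y_k)$ to get
\[
J_{k+1}\le12\big(H(Y_{k+1})-H(Y_k)\big)+60\,\E|\eps_k|^2.
\]
The variable $Y_{j+1}$ is Gaussian with covariance $h_j\Id$, so $J_{j+1}=d$, and
\begin{equation}\label{Eq:telescope}
\sum_{k=j+1}^{j'}J_k\le d+60\eps_*^2+12\big(H(Y_{j'})-H(Y_{j+1})\big).
\end{equation}

To bound the final entropy, rewrite the DDPM recursion as
\[
\frac{Y_{k+1}}{t_{k+1}}-\frac{Y_k}{t_k}=\frac{\sqrt{h_k}}{t_{k+1}}(s_k+\eps_k+\xi_k).
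\]
Here $\sqrt{h_k}/t_{k+1}\le\sqrt{h_j}/t_j$, and
$t_{j'}\le(1+\kappa)^{n-1}t_j\le et_j$. Summing and using \eqref{Eq:sbound},
\[
\E\Big|Y_{j'}-\frac{t_{j'}}{t_j}y\Big|^2
\le3e^2h_jn\,(4n\kappa\Gamma+\eps_*^2+nd)\le Ch_jn^2\Gamma.
\]
Because the Gaussian maximises entropy for a given second moment,
\[
H(Y_{j'})-H(Y_{j+1})\le\frac d2\log\frac{Cn^2\Gamma}{d}\le Cd\ell+\sqrt{d\Gamma}.
\]
The sum in \eqref{Eq:telescope} is therefore at most $C(F+\sqrt{F\Gamma})$.

Finally, sum \eqref{Eq:stein} over $k$, and bound $v_j$ by \eqref{Eq:vG}. The
Cauchy-Schwarz and Young inequalities give
\[
V\le4\kappa G_j(y)+2d+C\big(\Gamma^{1/2}F^{1/2}+\Gamma^{3/4}F^{1/4}\big)
\le4\kappa G_j(y)+\frac{\eta}{2}\Gamma+C'_\eta F.
\]
Since $\eta\Gamma/2\le\eta G_j(y)/2+V/4+F$, rearranging proves the lemma.
\end{proof}

We can now combine the costs of entering and of leaving.

\begin{lemma}\label{L:Delta}
For a suitable universal $A$, we have
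$\KL(Q\|\tilde{Q})\le C\eps^2+t_1M+\kappa^2\Lambda$.
\end{lemma}

\begin{proof}
Assume $\eps<\infty$, so that $\KL(Q\|\tilde{Q})$ is finite by
\eqref{Eq:Delta}. Take $\eta=1/96$ and $A=\max(16,48C_\eta)$. This is not
circular, because Lemma~\ref{L:recovery} does not involve $L$. We have
$8\kappa+\eta\le1/48$, and $C_\eta d\ell\le L/48\le G_{\tau_i}/48$ whenever
$\tau_i<\infty$.

By the Markov property, we may apply Lemma~\ref{L:recovery} from step $\tau_i$
to the end of block $i$. Summing over the blocks and using Lemma~\ref{L:entry},
\begin{align*}
\sum_{k=1}^{N-1}\E_Q\big[v_k\ind\{G_k>L\}\big]
&\le\frac1{24}\sum_i\E_Q\big[G_{\tau_i}\ind\{\tau_i<\infty\}\big]+C_\eta\eps^2\\
&\le\KL(Q\|\tilde{Q})+\kappa^2\Lambda+C_\eta\eps^2.
\end{align*}
Substitute this into \eqref{Eq:Delta} and subtract $\KL(Q\|\tilde{Q})$ from both
sides.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:path}]
By \eqref{Eq:triangle} and Lemma~\ref{L:moments} with $\lambda=2$,
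\[
\KL(Q\|P)\le2\KL(Q\|\tilde{Q})+144\kappa d\Lambda,
\]
so the upper bound follows from Lemma~\ref{L:Delta}.

For the lower bound, fix $k\ge1$ and a state. We claim that for every
$\theta\in\setR^d$,
\[
\log\E_\pi e^{\langle\theta,u\rangle}\le|\theta|^2+8\kappa G_k\ind\{G_k>L\}.
\]
At an irregular state, use
$\langle\theta,u\rangle\le|\theta|^2/2+|u|^2/2$ together with
$\E_\pi e^{|u|^2/2}\le e^{8\kappa G_k}$, which follows from \eqref{Eq:subg}. At
a regular state, $\E_\pi e^{|u|^2}\le e$ by \eqref{Eq:sigma}. The same splitting
then proves the claim for $|\theta|\ge1$. For $|\theta|<1$ it follows from
$e^x\le x+e^{x^2}$, $\E_\pi u=0$ and Jensen's inequality.

Under $P_k$, the variable $z$ is $u$ plus an independent standard Gaussian.
Under $Q_k$, its mean is $\eps_k$. Applying \eqref{Eq:gibbs} to
$f=\langle\eps_k,z\rangle/3$, we get
\[
|\eps_k|^2/6\le\KL(Q_k\|P_k)+8\kappa G_k\ind\{G_k>L\}.
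\]
Take expectations under $Q$, sum over $k$, and apply Lemma~\ref{L:entry} with
$\nu=P$. The result is $\eps^2\le774\,(\KL(Q\|P)+\kappa^2\Lambda)$.
\end{proof}

\section{Convergence of the output}

The discretisation term of Theorem~\ref{T:path} is $\tilde{O}(d/N)$. For the
output, it improves to $\tilde{O}(d^2/N^2)$.

\begin{thm}\label{T:output}
If $\kappa d\ell(\Lambda+\ell^2)\le c$, then for every $\mu$ and every
measurable denoiser,
\[
\KL(q_N\|p_N)\le C\big(\eps^2+t_1M+\kappa^2d^2\Lambda\big).
\]
\end{thm}

To read this as a step count, fix a noise variance $\delta>0$ and a tolerance
$\zeta\in(0,1)$. Take $T=1/\delta$, $t_1$ of order $\min(T,\zeta/M)$, and
$\kappa$ equal to $\sqrt{\zeta}/d$ up to logarithmic factors. The output then
has reverse divergence $O(\eps^2+\zeta)$ from $\mu*\mathcal{N}(0,\delta\Id)$
after
\[
N=\frac{d}{\sqrt{\zeta}}\operatorname{polylog}\Big(d,\frac{M}{\delta},\frac1\zeta\Big)
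\]
steps.

The proof transfers a forward bound for the exact denoiser to the reverse
direction. Let $q^\circ_N$ be the law of $Y_N$ under the sampler with
$\hat{m}_k=m_k$ for all $k\ge1$. The following bound is due to Jain and Zhang
\cite{jain} for a slightly different update, as is the method of comparing with
a probability flow step followed by noise. We prove it for the update used here.

\begin{lemma}\label{L:forward}
$\KL(p_N\|q^\circ_N)\le t_1M/2+C\kappa^2d^2\Lambda$.
\end{lemma}

\begin{proof}
Work with the rescaled state $x=y/t$. The probability flow \cite{song} is
\[
x'(t)=\frac{\bar{m}(t)-x(t)}{2t},\qquad\bar{m}(t)\defeq m(t,tx(t)).
\]
Its vector field is smooth and grows at most linearly, and the laws
$\mu*\mathcal{N}(0,\Id/t)$ solve its continuity equation. It therefore carries
these laws into one another.

Consider the chain that, at step $k\ge1$, follows this flow from $t_k$ to
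$t_{k+2}$ and then adds Gaussian noise of variance $\kappa/t_{k+2}$. Because
$(1+\kappa)/t_{k+2}=1/t_{k+1}$, it has the true marginals when started from the
true law. The exact DDPM step adds the same noise, since
$h_k/t_{k+1}^2=\kappa/t_{k+2}$. Its mean is
$(x(t_k)+\kappa\bar{m}(t_k))/(1+\kappa)$. Since
$(\sqrt{t}\,x)'=\bar{m}/(2\sqrt{t})$, this is the endpoint of the flow when
$\bar{m}$ is frozen at time $t_k$. The two means thus differ by at most
\begin{equation}\label{Eq:means}
\frac{\kappa}{1+\kappa}\int_{t_k}^{t_{k+2}}|\bar{m}'(t)|\,\text{d}t.
\end{equation}

Let $w=\sqrt{t}\,(X-x(t))$, with $X$ drawn from the posterior, and let
$\bar{w}=\E_\pi w$. Unconditionally, $w$ is standard Gaussian. The posterior
log-weight $-|w|^2/2$ has derivative $(\langle w,\bar{w}\rangle-|w|^2)/(2t)$
along the flow. Hence
\[
\bar{m}'(t)=\frac{\Theta}{2t^{3/2}},\qquad
\Theta\defeq t\Sigma\bar{w}-\Cov_\pi(w,|w|^2).
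\]
By \eqref{Eq:means} and the Cauchy-Schwarz inequality, the divergence between
the two Gaussian steps is at most
$\frac{\kappa^2}{4}\int_{t_k}^{t_{k+2}}|\Theta|^2\text{d}t/t$. The initial
divergence is at most $t_1M/2$, by convexity. The chain rule and data processing
give
\[
\KL(p_N\|q^\circ_N)\le\frac{t_1M}{2}
+\frac{\kappa^2}{2}\int_{t_1}^{t_{N+1}}\E|\Theta|^2\,\frac{\text{d}t}{t}.
\]

Now $\log(t_{N+1}/t_1)\le\Lambda$, $\E|\bar{w}|^2\le d$, and
\[
\E|\Cov_\pi(w,|w|^2)|^2\le\big(\E|w|^4\,\E(|w|^2-d)^4\big)^{1/2}\le Cd^2.
\]
It remains to bound the integral of $\E|(t\Sigma-\Id)\bar{w}|^2$. This depends
only on the marginals, so we may compute it along $Y(t)$. The filtering
equations (see \cite{eldan,montanari}) are
$\text{d}Y=m\,\text{d}t+\text{d}B$ and $\text{d}m=\Sigma\,\text{d}B$, for a
Brownian motion $B$. Thus $U=tm-Y=\sqrt{t}\,\bar{w}$ satisfies
$\text{d}U=(t\Sigma-\Id)\,\text{d}B$.

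By Jensen's inequality, all moments of $\bar{w}$ and $t\Sigma$ are bounded by
moments of $w$. In particular $\varphi(t)=\E|U|^4\le3d^2t^2$, and It\^o's
formula gives $\varphi'(t)\ge4t\,\E|(t\Sigma-\Id)\bar{w}|^2$. Integrating by
parts,
\[
\int_{t_1}^{t_{N+1}}\E|(t\Sigma-\Id)\bar{w}|^2\,\frac{\text{d}t}{t}
\le\int_{t_1}^{t_{N+1}}\frac{\varphi'(t)}{4t^2}\,\text{d}t
\le\frac{3d^2}{4}(1+2\Lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:output}]
Let $\tilde{q}_N$ be the final marginal of $\tilde{Q}$, and let
$r=\text{d}\tilde{q}_N/\text{d}p_N=\E_P[R|Y_N]$. As $\E_Pr\le1$, we have
$\log\E_Pr^2\le\E_P(r-1)^2$. By \eqref{Eq:triangle} and data processing, and
splitting according to whether $r\le e^2$,
\[
\KL(q_N\|p_N)\le2\KL(Q\|\tilde{Q})+(1+e)^2D_{\text{H}}^2(p_N,\tilde{q}_N)
+\E_P\big[r^2\ind\{r>e^2\}\big].
\]

The first term is bounded by Lemma~\ref{L:Delta}. For the second, the triangle
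inequality and \eqref{Eq:hellinger} give
\[
D_{\text{H}}^2(p_N,\tilde{q}_N)\le2\KL(p_N\|q^\circ_N)+2\KL(q^\circ_N\|\tilde{q}_N)
\le C(t_1M+\kappa^2d^2\Lambda).
\]
Here we used Lemma~\ref{L:forward}, and Lemma~\ref{L:Delta} applied to the exact
denoiser.

For the third term, take $\lambda=2\ell\ge2$. For $c$ small enough, our
hypothesis gives $72\lambda^2\kappa L\le1$ and $36\lambda\kappa d\Lambda\le1$.
By Jensen's inequality and Lemma~\ref{L:moments},
\[
\E_P\big[r^2\ind\{r>e^2\}\big]\le e^{4-2\lambda}\,\E_PR^\lambda
\le e^{4-\lambda}=e^4\kappa^2.\qedhere
\]
\end{proof}

One consequence is a bound on how far the outputs stray from the data. Under
$P$, the quantity $T\dist(Y_N/T,\supp\mu)^2$ is at most $|W(T)|^2/T$. Therefore
\eqref{Eq:gibbs} gives
\begin{equation}\label{Eq:dist}
\E_Q\dist(Y_N/T,\supp\mu)^2\le\frac{2d+4\KL(q_N\|p_N)}{T}.
\end{equation}
No such bound follows from a small forward divergence.

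The theorem also applies under a hypothesis that refers only to the data
distribution. The following uses the type of error assumption introduced in
\cite{yang}, for the smoothed target, but needs no log-Sobolev inequality, no
smoothness of $\mu$ and no regularity of the denoiser.

\begin{cor}\label{C:mgf}
There is a universal $C_0$ with the following property. Assume the step size
condition of Theorem~\ref{T:output}. Suppose that for some $\rho\ge C_0\Lambda$
and all $1\le k<N$,
\[
\frac1\rho\log\E_P\exp\big(\rho\,t_k|\hat{m}_k-m_k|^2\big)\le\eps_0^2.
\]
Then $\KL(q_N\|p_N)\le C_0(\Lambda\eps_0^2+t_1M+\kappa^2d^2\Lambda)$.
\end{cor}

\begin{proof}
Let $D_k=\KL(q_k\|p_k)$. By \eqref{Eq:gibbs},
$\E_Q|\eps_k|^2\le\kappa(\eps_0^2+D_k/\rho)$. Theorem~\ref{T:output}, applied to
the first $j\le N$ steps, gives
\[
D_j\le C\Big(\Lambda\eps_0^2+\frac{\Lambda}{\rho}\max_{k<j}D_k+t_1M+\kappa^2d^2\Lambda\Big).
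\]
With $C_0=2C$, the claimed bound follows for every $D_j$ by induction from
$D_0=0$.
\end{proof}

\section{Limits of the guarantee}

One might hope to strengthen Theorem~\ref{T:output} by assuming only a small
training error, or by bounding the R\'enyi divergence
\[
D_\alpha(q\|p)\defeq\frac{1}{\alpha-1}\log\int\Big(\frac{\text{d}q}{\text{d}p}\Big)^\alpha\text{d}p
\]
for some $\alpha>1$. Neither is possible. The sampler can remain halfway between
two modes with a probability that is tiny, yet far larger than that of the true
process.

\begin{thm}\label{T:limits}
Let $\mu$ be uniform on $\{-1,1\}$. Consider any sequence of grids with
$t_1\le1$, $T\to\infty$ and $N=o(T/\log T)$.
\begin{enumerate}
\item With the exact denoiser, $D_\alpha(q_N\|p_N)\ge(1/2-o(1))T$ for every
fixed $\alpha>1$.
\item There are denoisers with training error at most $2e^{-T/8}$ for which
$\KL(q_N\|p_N)\ge e^{T/8-o(T)}$.
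\end{enumerate}
\end{thm}

\begin{proof}
The density of $Y(t)$ relative to $\mathcal{N}(0,t)$ is $e^{-t/2}\cosh y$, and
$m(t,y)=\tanh y$. For $S=[-1,1]$, this gives $p_k(S)\le2e^{-t_k/2}$.

Let $r=1/(1+T)$, and suppose that $|Y_k|\le r$. With the exact denoiser, the
conditional mean of $Y_{k+1}$ is within $h_kr\le\sqrt{h_k}$ of $Y_k$. The
interval $[-r,r]$ contains an interval of length $\min(r,\sqrt{h_k})$ with an
endpoint at $Y_k$. On it, the conditional density of $Y_{k+1}$ is at least
$e^{-2}/\sqrt{2\pi h_k}\ge1/(20\sqrt{h_k})$. Thus $|Y_{k+1}|\le r$ with
conditional probability at least $(1+T)^{-3/2}/20$, and for all $k\le N$,
\[
q_k(S)\ge\big(20(1+T)^{3/2}\big)^{-N}=e^{-o(T)}.
\]
The first claim now follows from
$(\alpha-1)D_\alpha(q_N\|p_N)\ge\log\big(q_N(S)^\alpha p_N(S)^{1-\alpha}\big)$.

For the second, write $t=t_{N-1}\ge T/2$ and $h=h_{N-1}$. Eventually
$T\ge h\ge(T-1)/N\ge1$. Use the exact denoiser at all steps but the last, where
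\[
\hat{m}_{N-1}(y)=\tanh y+h^{-1/2}e^{t/8}\ind\{y\in S\}.
\]
The training error is $e^{t/4}p_{N-1}(S)\le2e^{-T/8}$. However, with probability
at least $q_{N-1}(S)/2=e^{-o(T)}$, we have $Y_N\ge e^{t/8}-1-T$. The left-hand
side of \eqref{Eq:dist} is therefore at least $e^{T/8-o(T)}$, and hence so is
$\KL(q_N\|p_N)$.
\end{proof}

The grids in this theorem include those with $N$ polylogarithmic in $T$, on
which Theorem~\ref{T:output} gives a vanishing error for the exact denoiser.
Kullback-Leibler is thus the strongest reverse R\'enyi divergence in which this
sampler converges for general data with logarithmic dependence on the noise
level.

\section{Conclusions and future research}

We have shown that DDPM converges in reverse Kullback-Leibler divergence for
all data with a finite second moment, at the rate $\tilde{O}(d^2/N^2)$ known for
the forward direction. The learned denoiser matters only through its on-policy
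mean squared error.

That error can be estimated when the exact denoiser can be queried, as in
distillation from an accurate teacher, but ordinary training does not control
it. This parallels the case for training on the learner's own states in
imitation learning \cite{ross}. Corollary~\ref{C:mgf} gives a condition on the
data side that does suffice.

Our proofs use the smaller DDPM variance, a geometric grid and a number of steps
at least linear in the ambient dimension. We do not know whether the ambient
dimension can be replaced by an intrinsic one under the on-policy error alone.
Doing so by the present method would require a version of
Lemma~\ref{L:recovery} that counts entropy only in the directions along which
the data varies.

\end{document}
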